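\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\shuffledDP}{\mathrm{DP}_{\mathrm{shuffled}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\title{Lower Bounds for Pure Differentially Private Summation\\ from Anonymous Messages of Any Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{shuffled} model, approximate differential privacy allows $n$ bits to be summed with the optimal error $O(1/\eps)$ using a constant number of messages per user. Whether \emph{pure} differential privacy allows the same has been open, because the known lower bounds require either a single message or very short messages. We show that it does not, however long the messages are. Specifically:
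\begin{itemize}
\item Any pure $\eps$-differentially private protocol for binary summation with error $O(\sqrt n)$ must send $\Omega\big(\frac{\log(1/\eps)}{\log\log(1/\eps)}\big)$ messages per user, even in expectation. If users always send at most a constant number $m$ of messages, then the error is at least $\sqrt n/\eps^{\Omega(1/m)}$. Both bounds hold for all sufficiently small $\eps\ge 1/n$.
\item The first bound is tight up to a $\log\log n$ factor when $\eps=n^{-a}$ for a constant $0<a\le1/2$: we give a pure protocol with error $O(1/\eps)$ and $O(\log n)$ expected messages. For $a\le 1/5$ and numbers of messages below the threshold, we determine the optimal error up to a $\sqrt{\log\log n}$ factor.
\end{itemize}
The proof adapts the moment generating function method of Ghazi et al.\ (ITC 2020) so that its variables are the positions of one random transcript, rather than the symbols of the alphabet.
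\end{abstract}

\section{Introduction}

The cost of \emph{differential privacy (DP)} \cite{DMNS06} depends on whom the users trust. In the \emph{central} model, a curator who holds $n$ private bits can release their sum with error $O(1/\eps)$. In the \emph{local} model, where every report must be private on its own, the error is $\Omega(\sqrt n)$ \cite{BNO08,CSS12}. The \emph{shuffled} model \cite{IKOS06,BEM17,CSU19,EFM19}, denoted $\shuffledDP$, lies between the two. Each user hands some messages to a shuffler, and only the multiset of all messages has to be private.

With enough communication, a shuffler can be used to compute any function with statistical security \cite{BEGI25}. This makes communication the main resource to understand. The \emph{number} of messages is of particular interest, since each message has to be encrypted and anonymized separately.

\paragraph{Pure- and Approximate-DP.}
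An algorithm is $(\eps,\delta)$-DP if changing one user's input raises the probability of any event from $p$ to at most $e^\eps p+\delta$. The guarantee is \emph{pure}, and is written $\eps$-DP, when $\delta=0$. Otherwise it is \emph{approximate}.

\paragraph{Summation.}
Under approximate-DP, summation needs very few messages. For inverse polynomial $\delta$, error $O(1/\eps)$ is achievable with $O(1)$ messages of $O(\log n)$ bits, where the number of messages does not depend on $\eps$ \cite{BBGN20,GMPV20}. For bits, $1+O(\log^2(1/\delta)/(\eps^2n))$ messages in expectation suffice \cite{GKMP20}.

The first pure protocol with error $o(\sqrt n)$ is due to Ghazi, Golowich, Kumar, Manurangsi, Pagh and Velingker \cite{GGK20}, and it sends $O(\log(n)/\eps)$ messages. Cheu and Yan \cite{CY21} reached the optimal error with polynomially many messages. Ghazi, Kumar and Manurangsi \cite{GKM23} then reached it with $O(\log(n)/\eps)$ messages in expectation.

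Two lower bounds are known for pure protocols. Balcer and Cheu \cite{BC20} showed that a single-message protocol is no better than a local one, and gave examples showing that their argument fails for several messages. Ghazi et al.\ \cite{GGK20} showed that a protocol with error $n^{0.5-\Omega(1)}$ that always sends at most $m$ messages from an alphabet of size $k$ has $m^2\log k=\Omega_\eps(\log n)$. For fixed $\eps$, this does not exclude even two messages of $O(\log n)$ bits, which is the length used by the approximate protocols.

Other lower bounds allow long messages but do not apply to this problem. Those for secure aggregation \cite{GMPV20} are constant when the modulus and the inverse of the statistical error are polynomial in $n$. Those for selection and parity learning \cite{CGKM21} rely on a large input domain. This leaves the following question.

\begin{question}\label{q:main}
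If messages may be arbitrarily long, does an absolute constant number of them suffice for accurate summation under pure-DP, as it does under approximate-DP?
\end{question}

\subsection{Main Results}

The answer is no. As in \cite{GGK20}, we consider non-interactive protocols in which all users run the same randomizer. We assume nothing about the analyzer or the length of the messages, and we do not assume that privacy survives when users drop out. Write
\[
m_\eps:=\frac{\ln(1/\eps)}{\ln\ln(1/\eps)}.
\]
In the next two theorems, $c>0$ is an absolute constant and $1/n\le\eps\le1/16$. (For $\eps<1/n$, the error is $\Omega(n)$ even in the central model.)

\begin{theorem}[\bf Lower Bound on Expected Messages]\label{th:exp}
Let $1\le m\le c\,m_\eps$. Every $\eps$-$\shuffledDP$ protocol for binary summation in which each user sends at most $m$ messages in expectation has expected error at least $c\sqrt{n\,m_\eps/m}$.
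\end{theorem}

Thus $\Omega(m_\eps)$ messages are needed even for error $O(\sqrt n)$. When the number of messages is bounded in the worst case, the loss is polynomial in $1/\eps$.

\begin{theorem}[\bf Lower Bound on Worst-Case Messages]\label{th:worst}
Let $1\le m\le c\sqrt{m_\eps}$. Every $\eps$-$\shuffledDP$ protocol for binary summation in which each user always sends at most $m$ messages has expected error at least $c\sqrt n/\eps^{c/m}$.
\end{theorem}

We complement these bounds with two simple protocols, which show that Theorem~\ref{th:exp} is nearly tight for polynomially small $\eps$.

\begin{theorem}[\bf Nearly Matching Protocols]\label{th:upper}
For sufficiently large $n$, there are $\eps$-$\shuffledDP$ protocols for binary summation, with messages of $O(\log n)$ bits, that achieve the following.
\begin{enumerate}
\item[(a)] For $1/n\le\eps\le1$: expected error $O(1/\eps)$ with $O(\log n)$ messages per user in expectation.
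\item[(b)] For $n^{-1/5}\le\eps\le1$ and $1\le m\le\ln n$: expected error $O(\sqrt{n\log(n)/m})$ with at most $m$ messages per user in expectation.
\end{enumerate}
\end{theorem}

Our bound on the number of messages grows with $1/\eps$. Whether it must also grow with $n$ when $\eps$ is fixed is not settled here (see Section~\ref{sec:conc}).

\subsection{Implications}

\paragraph{Pure vs Approximate Shuffled Protocols.}
For every constant $m$ there is a constant $\eps>0$ at which pure protocols with $m$ messages have error $\Omega(\sqrt n)$. Approximate protocols have error $O(1)$ at the same $\eps$ with $1+o(1)$ messages. To our knowledge, this is the first separation between the two notions for multi-message summation that allows messages of any length.

\paragraph{Single-Message vs Multi-Message Protocols.}
By \cite{BC20}, single-message pure protocols inherit the local error, which is of order $\min\{n,\sqrt n/\eps\}$. Theorem~\ref{th:worst} shows that a bound of the same form, with a smaller power of $1/\eps$, holds for every constant number of messages.

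\paragraph{Expected vs Worst-Case Communication.}
Ghazi et al.\ \cite[Section 5]{GKM23} asked whether a lower bound can be proved for the expected number of messages. Theorem~\ref{th:exp} gives one. Our results also separate the two measures. At $\eps=n^{-1/5}$, one message in expectation gives error $O(\sqrt{n\log n})$, while any constant number of messages in the worst case forces error $n^{1/2+\Omega(1)}$.

\paragraph{Statistical Estimation.}
In the central model, $O(1/\alpha^2+1/(\alpha\eps))$ samples distinguish coins with biases $1/2\pm\alpha$, so privacy is asymptotically free for $\alpha\le\eps$. With a constant number $m$ of messages in the worst case and small $\eps$, pure shuffled protocols need $\Omega(\eps^{-c/m}/\alpha^2)$ samples, however small $\alpha$ is (Remark~\ref{rem:testing}).

\subsection{Overview of Techniques}

\paragraph{Leakage.}
We consider an adversary who sees the shuffled output and also gets a short hint about the multiset sent by all users other than the first. Its \emph{leakage} is its correlation with the first user's input. Privacy does not directly limit this adversary, since the hint may depend on the other users' randomness. A martingale argument shows that every accurate protocol has large leakage. The main work is to show that pure-DP with few messages forces small leakage.

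\paragraph{Moment Generating Functions on a Transcript.}
The starting point of \cite{GGK20} is that pure-DP forces a user's two output distributions to have nearly equal moment generating functions (MGFs). For large alphabets this condition is too weak. A user could send the endpoints of a random edge from one of two edge-disjoint expanders, mixed with a little noise. The MGFs are then close, yet the edges can be read off the shuffled output.

We therefore draw one random transcript $\omega$ from $\mathrm{polylog}(1/\eps)\cdot n$ users, and apply privacy only to outputs contained in $\omega$. The MGF then has one variable for each \emph{position} of $\omega$. Three difficulties arise.
\begin{enumerate}
\item Users can no longer share a position, so the MGF of the output does not factor over users. It becomes a hypergraph matching polynomial. If no position carries much weight, this polynomial has no zeros in a large disc, and analytic continuation in the density of users removes their interaction (Section~\ref{sec:mgf}).
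\item We need suitable weights on the positions, for an arbitrary randomizer. We weight each message by the inverse of its conditional probability given the earlier messages, and then trim the heavy positions. All dependence on the alphabet cancels (Section~\ref{sec:weights}).
\item We must pass from the MGF to leakage. Given $\omega$, leakage is one coefficient of a product of three polynomials, and we bound it by Parseval's identity after a truncation (Section~\ref{sec:parseval}).
\end{enumerate}
An entropy bound controls the truncation for Theorem~\ref{th:exp}, and a moment bound controls it for Theorem~\ref{th:worst}.

Several ingredients are classical. The zero-free disc comes from the standard induction for polymer models \cite{GK71}, and extrapolation inside such a disc is in the spirit of Barvinok's method \cite{Bar16}. Our inequality for the weights is a pointwise relative of Shearer's lemma \cite{CGFS86}. The trimming step is a constrained form of the minimization defining Gurvits's capacity \cite{Gur08}.

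\paragraph{Protocols.}
We use the split-and-mix encoding of \cite{IKOS06} with a Poisson number of shares. As in \cite{GGK20}, a user occasionally sends noise instead. We choose the noise so that it dominates, pointwise, every Fourier term that reveals more than the sum. This implements a relaxed aggregator in the spirit of \cite{CY21}.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:lb} proves the lower bounds, apart from the tail estimate for Theorem~\ref{th:worst}, which is in Section~\ref{sec:worst}. Section~\ref{sec:upper} gives the protocols and Section~\ref{sec:conc} lists open questions. Appendix~\ref{app:analytic} contains one deferred proof.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Shuffled Model of Privacy.}
Messages come from a countable alphabet $\Sigma$, such as the set of all finite bit strings. A \emph{randomizer} is a pair $R_0,R_1$ of distributions on finite multisets over $\Sigma$, and it may depend on $n$ and $\eps$. A user with input $b$ independently samples from $R_b$. The analyzer sees the union of the $n$ multisets, which we write as a sum. The protocol is $\eps$-$\shuffledDP$ if this union is $\eps$-DP. Its \emph{expected error} is the maximum, over inputs, of the expected absolute difference between the analyzer's output and the true sum. Bounds on the number of messages are required for both inputs.

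\paragraph{Multisets and Positions.}
For functions $Q,Q'$ on multisets, $Q*Q'$ is their convolution. We write $Q^r$ for the $r$-fold convolution, with $Q^0$ the point mass at the empty multiset. For a string $\omega\in\Sigma^M$ and $I\subseteq[M]$, let $\omega_I$ be the multiset of symbols at positions in $I$, and let $\omega_I(a)$ be the multiplicity of $a$ in it. When $\omega$ is clear, we write
\[
Q[I]:=Q(\omega_I)\prod_{a\in\Sigma}\omega_I(a)!\,.
\]
A sub-multiset $S$ of $\omega_U$ equals $\omega_I$ for exactly $\prod_a\binom{\omega_U(a)}{S(a)}$ sets $I\subseteq U$. Hence
\begin{equation}\label{eq:conv}
(Q*Q')[U]=\sum_{I\subseteq U}Q[I]\,Q'[U\setminus I].
\end{equation}
For a vector $z$, let $z^I=\prod_{i\in I}z_i$. Entropy $H$ is measured in nats. An expression such as $\Pr[I\mid\omega]$, where $I$ is random, denotes the conditional probability of the value that $I$ took.

We use the following standard consequence of Hadamard's three-circles theorem, proved in Appendix~\ref{app:analytic}.

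\begin{lemma}\label{lem:analytic}
Let $u_0\in\R$, $0<\delta\le\rho$ and $0<\eta\le B$. Suppose that $f$ is analytic with $|f|\le B$ on the closed disc $|u-u_0|\le9\rho^2/\delta$, and that $|f|\le\eta$ on $[u_0-\delta,u_0+\delta]$. Then $|f(u)|\le\sqrt{\eta B}$ whenever $|u-u_0|\le\rho$.
\end{lemma}

\section{Lower Bound for Binary Summation}\label{sec:lb}

Throughout Sections~\ref{sec:lb} and~\ref{sec:worst}, we set
\[
\ell=\lfloor\ln(1/\eps)\rfloor,\qquad A=\ell^2,\qquad L=\ell^3,\qquad T=\ell/40 .
\]
We assume that $\ell$ exceeds a sufficiently large absolute constant. The hypotheses of Theorems~\ref{th:exp} and~\ref{th:worst} guarantee this when $c$ is small.

\begin{definition}[Private Pair]
Let $P$ be a distribution on multisets, and let $D$ be a real function with $|D|\le P$ and $\sum_SD(S)=0$. We call $(P,D)$ a \emph{private pair} if, pointwise,
\begin{equation}\label{eq:private}
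|D*P^r|\le\eps\,P^{r+1}\qquad\text{for all }r\ge n-1 .
\end{equation}
A \emph{user} of the pair is a random sign and multiset $(\sigma,X)$ with $\Pr[\sigma=\pm1,\,X=S]=(P(S)\pm D(S))/2$.
\end{definition}

\begin{definition}[Leakage]
For independent users $(\sigma_u,X_u)$ of a pair, let
\[
\kappa_j:=\sup_{f,g}\big|\E[\sigma_1\,f(X_1+\dots+X_j)\,g(X_2+\dots+X_j)]\big|,
\]
where $f,g$ range over complex functions of modulus at most $1$.
\end{definition}

Our main lemma bounds the leakage of every private pair.

\begin{lemma}\label{lem:main}
Let $(P,D)$ be a private pair, and let $j\ge n/2$ and $m\ge1$.
\begin{enumerate}
\item[(a)] If $\E|X|\le m$, then $\kappa_j\le Cm\ln(\ell)/\ell$ for an absolute constant $C\ge1$.
\item[(b)] If $|X|=m$ always, then $\kappa_j\le10\,(eA)^m e^{-\ell/(840m)}$.
\end{enumerate}
\end{lemma}

An $\eps$-$\shuffledDP$ protocol gives a private pair for every $|t|\le1/2$, namely
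\[
P_t=\tfrac{1+t}2R_1+\tfrac{1-t}2R_0,\qquad D=\tfrac14(R_1-R_0).
\]
Indeed, $P_t\ge(R_0+R_1)/4\ge|D|$. If $Q$ is the output distribution of $n-1$ users with fixed inputs, privacy gives $|(R_1-R_0)*Q|\le\eps\,(R_1+R_0)*Q$. Averaging over those inputs proves \eqref{eq:private} for $r=n-1$, and convolving with $P_t$ proves it for larger $r$.

\begin{lemma}\label{lem:error}
Let $1/n\le\kappa\le2^{-12}$. Suppose that $\kappa_j\le\kappa$ for all $n/2\le j\le n$ and all the pairs $(P_t,D)$ with $|t|\le1/2$. Then the protocol has expected error at least $\sqrt{n/\kappa}/128$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{th:exp} and~\ref{th:worst}]
For Theorem~\ref{th:exp}, take $\kappa=Cm\ln(\ell)/\ell$. Then $\kappa\ge1/\ell\ge1/n$, and $\kappa\le2^{-12}$ if $c$ is small. Lemmas~\ref{lem:main}(a) and~\ref{lem:error} give the claim.

For Theorem~\ref{th:worst}, we may assume that $m$ is an integer. Pad each user's output to exactly $m$ messages with a new symbol. The padded and unpadded unions determine each other, so privacy and error are unchanged. If $c$ is small, then $10(eA)^m\le e^{\ell/(1680m)}$. Lemma~\ref{lem:main}(b) then allows $\kappa=e^{-\ell/(1680m)}\in[1/n,2^{-12}]$, and Lemma~\ref{lem:error} gives error at least $\sqrt n\,e^{\ell/(3360m)}/128$.
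\end{proof}

\subsection{Small Leakage Implies Large Error}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Let $F$ be any function from multisets to $[-1,1]$, and let $h(t)$ be its mean under $P_t^n$. We claim that
\begin{equation}\label{eq:derivative}
|h'(t)|\le4\sqrt{\kappa n}\qquad\text{for }|t|\le1/2 .
\end{equation}
Take independent users of $(P_t,D)$. Put $Y_j=X_1+\dots+X_j$ and $\rho=\E[\sigma_1F(Y_n)]$. Since $\frac{d}{dt}P_t=2D$, we have $h'(t)=2n\rho$.

Let $F_j(Y_j)$ be the conditional expectation of $F(Y_n)$ given the first $j$ users, and let $\Delta_j=F_j(Y_j)-F_{j-1}(Y_{j-1})$. Martingale differences are orthogonal, so $\sum_j\E\Delta_j^2\le1$. Hence some $j\in[n/2,n]$ has $\E\Delta_j^2\le2/n$. Also $\E[\sigma_j\Delta_j]=\rho$, because $\sigma_j$ has mean zero and is independent of $Y_{j-1}$. For $\theta\ge0$, use $f=e^{\ii\theta F_j}$ and $g=e^{-\ii\theta F_{j-1}}$, with user $j$ in the role of user $1$. This gives
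\[
\kappa\ge\big|\E[\sigma_je^{\ii\theta\Delta_j}]\big|\ge\theta|\rho|-\tfrac12\theta^2\,\E\Delta_j^2\ge\theta|\rho|-\theta^2/n .
\]
The choice $\theta=n|\rho|/2$ yields $\rho^2\le4\kappa/n$, which proves \eqref{eq:derivative}.

Now let $F(Y)$ be the expected sign of the analyzer's output minus $n/2$, and let $t=1/(8\sqrt{\kappa n})$. By \eqref{eq:derivative}, $h(t)-h(-t)\le1$. Suppose that the expected error is $\alpha$. Under $P_{\pm t}^n$, the output has expected distance at most $\alpha+\sqrt n/2$ from $n(1\pm t)/2$. Markov's inequality gives
\[
h(t)-h(-t)\ge2-\frac{4(2\alpha+\sqrt n)}{tn}.
\]
Therefore $2\alpha+\sqrt n\ge tn/4=\sqrt{n/\kappa}/32$. Since $\sqrt n\le\sqrt{n/\kappa}/64$, the lemma follows.
\end{proof}

\begin{remark}\label{rem:testing}
Inequality \eqref{eq:derivative} does not use the restrictions on $\kappa$. It shows that distinguishing i.i.d.\ inputs of biases $1/2\pm\alpha$, where $\alpha\le1/4$, with constant advantage requires $n=\Omega(1/(\kappa\alpha^2))$. It is also preserved by averaging. Hence both lower bounds extend to public randomness, provided that privacy and the message bound hold for each value of the public coins.
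\end{remark}

\subsection{Pure-DP Implies a Small MGF on a String}\label{sec:mgf}

From now on, fix a private pair $(P,D)$ and an integer $j\ge n/2$, and put $N=Lj$. For a string $\omega\in\Sigma^M$ and weights $x\in\R_{>0}^M$, let $W(x)=\sum_{I\subseteq[M]}P[I]\,x^I$. When $W(x)>0$, define
\[
w(I)=\frac{P[I]\,x^I}{W(x)},\qquad d(I)=\frac{D[I]\,x^I}{W(x)},\qquad \bM(z)=\sum_{I\subseteq[M]}d(I)\,z^I .
\]
Thus $w$ is a distribution on sets of positions and $|d|\le w$. The polynomial $\bM$ plays the role of the difference between the two MGFs. The next lemma is the only place where privacy is used.

\begin{lemma}\label{lem:mgf}
Suppose that $\sum_{I\ni i}w(I)\le2/N$ for every $i\in[M]$, and that $\sum_Iw(I)A^{|I|}\le e^{2T}$. Then $|\bM(z)|\le e^{-2T}$ for every $z\in\C^M$ with $\max_i|z_i|\le1$.
\end{lemma}

\begin{proof}
By Jensen's inequality, the second hypothesis implies $\sum_Iw(I)|I|\le\ell$. Fix $y\in[1-3/\ell,\,1-1/\ell]^M$ and let $v(I)=w(I)y^I$. For $U\subseteq[M]$, define the entire function
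\[
\Xi_U(\lambda)=\sum_{r\ge0}\frac{\lambda^r}{r!}\sum_{\substack{I_1,\dots,I_r\subseteq U\\ \text{pairwise disjoint}}}v(I_1)\cdots v(I_r).
\]
Empty sets are allowed, so $\Xi_\emptyset(\lambda)=e^{\lambda v(\emptyset)}\ne0$. Write $\Xi=\Xi_{[M]}$ and $\lambda_0=N/(2\ell)$.

\paragraph{A zero-free disc.}
We claim that, for $|\lambda|\le\lambda_0$, every $\Xi_U$ is nonzero and
\begin{equation}\label{eq:ratio}
\big|\Xi_U/\Xi_{U\setminus\{i\}}-1\big|\le1/\ell\qquad\text{for all }i\in U .
\end{equation}
We use induction on $|U|$ and the identity
\[
\Xi_U=\Xi_{U\setminus\{i\}}+\lambda\sum_{I:\,i\in I\subseteq U}v(I)\,\Xi_{U\setminus I}.
\]
By the induction hypothesis, $|\Xi_{U\setminus I}/\Xi_{U\setminus\{i\}}|\le(1-1/\ell)^{-|I|}$. Also $v(I)\le w(I)(1-1/\ell)^{|I|}$. So the left side of \eqref{eq:ratio} is at most $|\lambda|\cdot2/N\le1/\ell$, which proves the claim. It follows that
\[
F(\lambda):=\sum_Id(I)\,y^I\,\frac{\Xi_{[M]\setminus I}(\lambda)}{\Xi(\lambda)}
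\]
is analytic with $|F|\le1$ on $|\lambda|\le\lambda_0$. Note that $F(0)=\bM(y)$.

\paragraph{Privacy makes $F$ small on an interval.}
By \eqref{eq:conv}, we have $\Xi=\sum_ra_r\lambda^r/r!$ and $F\,\Xi=\sum_rb_r\lambda^r/r!$, where
\[
a_r=\sum_{U\subseteq[M]}\frac{P^r[U]\,x^Uy^U}{W(x)^r},\qquad b_r=\sum_{U\subseteq[M]}\frac{(D*P^r)[U]\,x^Uy^U}{W(x)^{r+1}} .
\]
Since $\sum_Iv(I)\le1$, we have $|b_r|\le a_{r+1}\le a_r$ for all $r$. For $r\ge n$, privacy \eqref{eq:private} gives $|b_r|\le\eps a_{r+1}\le\eps a_r$. Hence, for real $\lambda\in(0,\lambda_0]$,
\[
|F(\lambda)|\le\eps+\frac{\sum_{r<n}a_r\lambda^r/r!}{\Xi(\lambda)}\le\eps+2^n\,\frac{\Xi(\lambda/2)}{\Xi(\lambda)} .
\]
On the same interval, \eqref{eq:ratio} and Jensen's inequality give
\[
(\ln\Xi)'=\sum_Iv(I)\frac{\Xi_{[M]\setminus I}}{\Xi}\ge\sum_Iw(I)(1-4/\ell)^{|I|}\ge(1-4/\ell)^\ell\ge e^{-5}.
\]
Let $\lambda_1=\lambda_0/40\ge\ell^2n/160$. For $\lambda\in[\lambda_1,3\lambda_1]$ and large $\ell$, we obtain
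\[
|F(\lambda)|\le\eps+2^n\exp(-e^{-5}\lambda_1/2)\le2e^{-\ell}.
\]
Apply Lemma~\ref{lem:analytic} with $u_0=\rho=2\lambda_1$, $\delta=\lambda_1$ and $B=1$. The required disc lies in $|\lambda|\le38\lambda_1\le\lambda_0$. We conclude that
\begin{equation}\label{eq:box}
|\bM(y)|\le\eta:=\sqrt2\,e^{-\ell/2}\qquad\text{for all }y\in[1-3/\ell,\,1-1/\ell]^M .
\end{equation}

\paragraph{From the box to the polydisc.}
Let $y^0$ be the center of this box. Given $z$ as in the lemma, write $z=y^0+p+\ii p'$ with real vectors $p,p'$, so that $\|p\|_\infty\le2$ and $\|p'\|_\infty\le1$. Let $G(s,t)=\bM(y^0+sp+tp')$. For real $|s|,|t|\le1/(3\ell)$, inequality \eqref{eq:box} gives $|G|\le\eta$. For complex $|s|,|t|\le27\ell$, each coordinate of the argument has modulus at most $1+81\ell\le A$, so $|G|\le e^{2T}$. Apply Lemma~\ref{lem:analytic} with $u_0=0$, $\rho=1$ and $\delta=1/(3\ell)$, first in $s$ for each real $|t|\le\delta$, and then in $t$ with $s=1$. This gives
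\[
|\bM(z)|=|G(1,\ii)|\le\eta^{1/4}(e^{2T})^{3/4}=2^{1/8}e^{-7\ell/80}\le e^{-2T}.\qedhere
\]
\end{proof}

\subsection{Weights from a Random Transcript}\label{sec:weights}

Draw $N$ independent users $(\sigma_u,X_u)$ and let $M=\sum_u|X_u|$. List their messages in uniformly random order to get $\omega\in\Sigma^M$. Let $I_u$ be the set of positions of user $u$'s messages. Each outcome $(\omega,I_1,\dots,I_N)$ has probability $\prod_uP[I_u]/M!$. Writing $Z=P^N[\,[M]\,]$, we get from \eqref{eq:conv} that
\begin{equation}\label{eq:posterior}
\Pr[\omega]=\frac{Z}{M!},\qquad\Pr[I_1,\dots,I_N\mid\omega]=\frac1Z\prod_{u=1}^NP[I_u].
\end{equation}
Expanding $W(x)^N$ and keeping only the terms that partition $[M]$ gives, for every $x$,
\begin{equation}\label{eq:capacity}
W(x)^N\ge Z\,x^{[M]}>0 .
\end{equation}
Let $q_i=\Pr[\omega_i\mid M,\omega_1,\dots,\omega_{i-1}]$. Our initial weights, which depend only on $\omega$, are
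\[
\bar x_i:=\frac1{Mq_i}.
\]
By the chain rule and \eqref{eq:posterior}, with the convention $0^0=1$,
\begin{equation}\label{eq:total}
Z\,\bar x^{[M]}=\Pr[M]\cdot\frac{M!}{M^M}\ge\Pr[M]\,e^{-M}.
\end{equation}
The next lemma gives an upper bound that is likewise independent of the alphabet.

\begin{lemma}\label{lem:resample}
Let $Q$ be a distribution on multisets. Fix a value of $M$ and a set $I\subseteq[M]$ of size $k$. Then
\[
\E\big[Q[I]\,\bar x^I\;\big|\;M\big]\le\frac{k!}{M^k}\Pr_{S\sim Q}[|S|=k].
\]
In particular, $\E\,W(\bar x)\le1$.
\end{lemma}

\begin{proof}
The expectation equals $M^{-k}\sum_\omega Q[I]\prod_{i\notin I}q_i$, summed over strings of length $M$ and positive probability. Fix the symbols at positions in $I$ and sum over the other symbols, from the last position to the first. Each $q_i$ is a conditional probability given earlier symbols, so the products $\prod_{i\notin I}q_i$ sum to at most $1$. Next, the sum of $Q[I]$ over all choices of the $k$ symbols in $I$ is $k!\Pr_{S\sim Q}[|S|=k]$, because a multiset $S$ of size $k$ has $k!/\prod_aS(a)!$ orderings. The last claim follows by taking $Q=P$, summing over $I$, and using $\binom Mk\,k!\le M^k$.
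\end{proof}

Define
\[
V:=N\ln W(\bar x)-\ln\big(Z\,\bar x^{[M]}\big)+M\ln A .
\]
By \eqref{eq:capacity}, $V\ge0$. This quantity bounds the cost of trimming the weights to fit Lemma~\ref{lem:mgf}.

\begin{lemma}\label{lem:trim}
For every $\omega$ of positive probability, there is $\tau\in\R_{\ge0}^M$ such that the weights $x_i=\bar x_ie^{-\tau_i}/A$ satisfy:
\begin{enumerate}
\item[(a)] $\sum_{I\ni i}w(I)\le2/N$ for every $i$, with equality if $\tau_i>0$;
\item[(b)] $\sum_Iw(I)A^{|I|}\le W(\bar x)/W(x)\le e^{2V/N}$;
\item[(c)] $\prod_uw(I_u)\ge e^{-V}\Pr[I_1,\dots,I_N\mid\omega]$ for every partition $(I_1,\dots,I_N)$ of $[M]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|\tau|=\sum_i\tau_i$ and $\Phi(\tau)=N\ln W(x)+2|\tau|$. By \eqref{eq:capacity} and the definition of $V$,
\begin{equation}\label{eq:coercive}
N\ln W(x)\ge\ln\big(Zx^{[M]}\big)=N\ln W(\bar x)-V-|\tau| .
\end{equation}
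So $\Phi(\tau)\ge N\ln W(\bar x)-V+|\tau|$, and $\Phi$ attains its minimum on $\R_{\ge0}^M$. Let $\tau$ be a minimizer. Then $\Phi(\tau)\le\Phi(0)\le N\ln W(\bar x)$, and therefore $|\tau|\le V$.

We have $\partial\Phi/\partial\tau_i=2-N\sum_{I\ni i}w(I)$, so (a) is the first-order condition for a minimum. The first inequality in (b) holds because $Ax\le\bar x$. The second follows from \eqref{eq:coercive} and $|\tau|\le V$. For (c), equation \eqref{eq:posterior} shows that $\prod_uw(I_u)$ is the posterior probability multiplied by $Zx^{[M]}/W(x)^N$. The logarithm of this factor is $N\ln W(\bar x)-\Phi(\tau)+|\tau|-V\ge-V$.
\end{proof}

We fix such weights $x$ for each $\omega$. From now on, $w$, $d$ and $\bM$ refer to these weights.

\subsection{From a Small MGF to Small Leakage}\label{sec:parseval}

Split the positions into
\[
I=I_1,\qquad J=I_2\cup\dots\cup I_j,\qquad K=I_{j+1}\cup\dots\cup I_N,
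\]
and define
\[
\xi_J=\ln\frac{\Pr[I\mid\omega,J]}{w(I)},\qquad\xi_K=\ln\frac{\Pr[I\mid\omega,K]}{w(I)} .
\]
These measure how much $w$ underestimates the posterior probability of the first user's positions.

\begin{lemma}\label{lem:parseval}
$\kappa_j\le\Pr[\xi_J>T]+\Pr[\xi_K>T]+\Pr[V>NT]+e^{-T}$.
\end{lemma}

\begin{proof}
Fix $f$ and $g$, and condition on a string $\omega$ with $V\le NT$. By Lemmas~\ref{lem:mgf} and~\ref{lem:trim}, $|\bM|\le e^{-2T}$ on the unit polydisc. We first note that, for complex functions $\alpha,\beta$ on subsets of $[M]$,
\begin{equation}\label{eq:bilinear}
\Big|\sum_{I\sqcup J\sqcup K=[M]}d(I)\,\alpha(J)\,\beta(K)\Big|\le e^{-2T}\|\alpha\|_2\|\beta\|_2 .
\end{equation}
Indeed, the sum is the coefficient of $z^{[M]}$ in $\bM(z)\big(\sum_J\alpha(J)z^J\big)\big(\sum_K\beta(K)z^K\big)$. Write this coefficient as an integral over the unit torus, and apply the Cauchy--Schwarz inequality and Parseval's identity.

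By \eqref{eq:posterior}, a partition $(I,J,K)$ has conditional probability $\pi(I,J,K)=P[I]\,P^{j-1}[J]\,P^{N-j}[K]/Z$. The conditional mean of $\sigma_1$ given this partition is $D[I]/P[I]=d(I)/w(I)$. Let $a(J)^2$ and $b(K)^2$ be the marginals of $\pi$, with $a,b\ge0$. Since $P[I]=w(I)\,W(x)\,x^Jx^K/x^{[M]}$, there are real functions $\varphi,\psi$ such that
\[
\pi(I,J,K)=w(I)\,a(J)\,b(K)\,e^{\varphi(J)+\psi(K)}
\]
for all partitions. (Both sides vanish if $a(J)b(K)=0$.) On the support of $\pi$, the exponent $s=\varphi(J)+\psi(K)$ equals $(\xi_J+\xi_K)/2$.

Let $\chi(s)=\min\{1,e^{2(T-s)}\}$. If $\theta$ is a standard Cauchy random variable, then
\[
e^s\chi(s)=e^{T-|s-T|}=e^T\,\E_\theta\,e^{\ii\theta(s-T)} .
\]
Consequently,
\[
\E\big[\sigma_1\,f(\omega_{[M]\setminus K})\,g(\omega_J)\,\chi(s)\;\big|\;\omega\big]
=e^T\,\E_\theta\Big[e^{-\ii\theta T}\sum_{I\sqcup J\sqcup K=[M]}d(I)\,\alpha_\theta(J)\,\beta_\theta(K)\Big],
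\]
where $\alpha_\theta(J)=g(\omega_J)a(J)e^{\ii\theta\varphi(J)}$ and $\beta_\theta(K)=f(\omega_{[M]\setminus K})b(K)e^{\ii\theta\psi(K)}$. Both have $\ell_2$-norm at most $1$. By \eqref{eq:bilinear}, the displayed quantity has modulus at most $e^{-T}$. Removing the factor $\chi(s)$ changes it by at most $\Pr[s>T\mid\omega]$.

Finally, $\omega_{[M]\setminus K}=X_1+\dots+X_j$ and $\omega_J=X_2+\dots+X_j$. Averaging over $\omega$, with the trivial bound $1$ when $V>NT$, proves the lemma.
\end{proof}

\subsection{Putting Things Together: Proof of Lemma~\ref{lem:main}(a)}

\begin{proof}[Proof of Lemma~\ref{lem:main}(a)]
We have $\E M\le Nm$. Comparing with a geometric distribution gives $H(M)\le1+\E M\le2Nm$. By Lemma~\ref{lem:resample}, Jensen's inequality and \eqref{eq:total},
\begin{equation}\label{eq:EV}
\E V\le H(M)+(1+\ln A)\,\E M\le Nm(3+\ln A).
\end{equation}
The users are exchangeable given $\omega$, so Lemma~\ref{lem:trim}(c) gives
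\[
-N\,\E\ln w(I)\le H(I_1,\dots,I_N\mid\omega)+\E V .
\]
Divide the users into $L$ consecutive groups of size $j$. Revealing the group that owns each position costs at most $Nm\ln L$ in entropy. Given $\omega$ and the positions of its own group, each $I_u$ has entropy $H(I\mid\omega,K)$. Hence
\[
H(I_1,\dots,I_N\mid\omega)\le Nm\ln L+N\,H(I\mid\omega,K).
\]
Combining the last three displays, we obtain
\[
\E\xi_K=-H(I\mid\omega,K)-\E\ln w(I)\le m(3+\ln A+\ln L)=m(3+5\ln\ell).
\]

The same bound holds for $\E\xi_J$. To see this, let $J'=I_{j+1}\cup\dots\cup I_{2j-1}$. The triple $(\omega,I,J')$ has the same distribution as $(\omega,I,J)$. By \eqref{eq:posterior}, $I$ and $J'$ are independent given $(\omega,K)$. Therefore
\[
H(I\mid\omega,J)=H(I\mid\omega,J')\ge H(I\mid\omega,J',K)=H(I\mid\omega,K).
\]

Let $\xi$ be either $\xi_J$ or $\xi_K$. Since $w$ is a distribution, $\E e^{-\xi}\le1$. Thus $\E\max\{\xi,0\}\le\E\xi+\E e^{-\xi}\le m(4+5\ln\ell)$. By Markov's inequality and \eqref{eq:EV}, all four terms in Lemma~\ref{lem:parseval} are $O(m\ln(\ell)/\ell)$.
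\end{proof}

\section{From Expected to Worst-Case Messages}\label{sec:worst}

In this section we prove Lemma~\ref{lem:main}(b). We keep the notation of Section~\ref{sec:lb} and assume that $|X|=m$ always. Then $M=Nm$, and \eqref{eq:total} reads $Z\bar x^{[M]}=M!/M^M$. The improvement comes from an exponential tail bound, which we first prove for the untrimmed weights. Let $\bar\xi_J$ and $\bar\xi_K$ be defined like $\xi_J$ and $\xi_K$, with $P[I]\bar x^I$ in place of $w(I)$.

\begin{lemma}\label{lem:tail}
For every $0<\eta<1$, each of $\bar\xi_J$ and $\bar\xi_K$ exceeds $T_0:=8m\ln(eL/\eta)$ with probability at most $2\eta$.
\end{lemma}

\begin{proof}
Conditioning on $J$ or on $K$ amounts to conditioning on the set $G$ of all positions owned by a fixed collection of $h\ge j$ users, one of whom is user $1$. For each user $u$ in this collection, put
\[
\bar\xi_u=\ln\frac{\Pr[I_u\mid\omega,G]}{P[I_u]\,\bar x^{I_u}} .
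\]
Let $r=\lceil\eta h\rceil$, and fix a set $\Gamma$ of $r$ of these users. Let $U=\bigcup_{u\in\Gamma}I_u$ and $k=|U|=rm$. By \eqref{eq:posterior},
\[
\Pr[(I_u)_{u\in\Gamma}\mid\omega,G,U]=\frac{\prod_{u\in\Gamma}P[I_u]}{P^r[U]},\qquad
\Pr[U\mid\omega]=\frac{P^r[U]\,P^{N-r}[U^c]}{Z}.
\]
These identities and $Z\bar x^{[M]}=M!/M^M$ give $\prod_{u\in\Gamma}e^{\bar\xi_u}=E_1E_2E_3$, where
\[
E_1=\frac{\prod_{u\in\Gamma}\Pr[I_u\mid\omega,G]}{\Pr[(I_u)_{u\in\Gamma}\mid\omega,G,U]},\qquad
E_2=\frac1{\Pr[U\mid\omega]},\qquad
E_3=\frac{M^M}{M!}\,P^{N-r}[U^c]\,\bar x^{U^c}.
\]
The numerator of $E_1$ is a probability mass function on tuples, so $\E E_1\le1$. There are $\binom Mk$ possible sets $U$, so $\E E_2\le\binom Mk$. Bounding $E_3$ by its sum over all these sets and applying Lemma~\ref{lem:resample} with $Q=P^{N-r}$, we get
\[
\E E_3\le\frac{M^M}{M!}\binom Mk\frac{(M-k)!}{M^{M-k}}=\frac{M^k}{k!}.
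\]
Both $\binom Mk$ and $M^k/k!$ are at most $(eN/r)^k\le(eL/\eta)^{rm}$. H\"older's inequality now gives
\[
\E\prod_{u\in\Gamma}e^{\bar\xi_u/3}\le(eL/\eta)^{2rm/3}.
\]
Apply Markov's inequality and a union bound over the $\binom hr\le(e/\eta)^r$ sets $\Gamma$. The probability that at least $r$ of the $h$ users have $\bar\xi_u>T_0$ is at most $\big((e/\eta)(eL/\eta)^{-2m}\big)^r\le\eta$. By symmetry, $\Pr[\bar\xi_1>T_0]\le(r-1)/h+\eta\le2\eta$.
\end{proof}

It remains to show that trimming rarely reduces the first user's weight by much.

\begin{proof}[Proof of Lemma~\ref{lem:main}(b)]
Let $B=e^{\ell/(840m)}$ and $\eta=(eA)^m/B$. We must show that $\kappa_j\le10\eta$, so we may assume $\eta<1$.

Let $\Delta_i=N\sum_{U\ni i}P[U]\bar x^U$. By Lemma~\ref{lem:resample}, $\E\Delta_i\le N\binom{M-1}{m-1}m!/M^m\le1$. The expected number of positions with $\Delta_i>m/\eta$ is therefore at most $\eta N$. By symmetry among the users, $I$ contains such a position with probability at most $\eta$. Also $\Pr[W(\bar x)>1/\eta]\le\eta$.

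If $W(\bar x)\le1/\eta$, then \eqref{eq:total} gives $V\le N\ln B\le NT$. Moreover, $W(\bar x)\ge e^{-m}$ by \eqref{eq:capacity} and \eqref{eq:total}. Lemma~\ref{lem:trim}(b) then gives $W(x)\ge e^{-m}B^{-2}\ge B^{-3}$.

Suppose in addition that $\Delta_i\le m/\eta\le B$ for all $i\in I$. If $i\in I$ has $\tau_i>0$, then Lemma~\ref{lem:trim}(a) gives
\[
2W(x)=N\sum_{U\ni i}P[U]\,x^U\le e^{-\tau_i}\Delta_i ,
\]
so $\tau_i\le4\ln B$. We also have $A^mW(x)\le W(\bar x)\le B$. Hence, for either subscript $J$ or $K$,
\[
\xi=\bar\xi+\ln\big(A^mW(x)\big)+\sum_{i\in I}\tau_i\le\bar\xi+5m\ln B .
\]
Since $eL/\eta\le B^2$, the threshold in Lemma~\ref{lem:tail} satisfies $T_0\le16m\ln B$. As $21m\ln B=T$, we conclude that $\Pr[\xi_J>T]$ and $\Pr[\xi_K>T]$ are each at most $4\eta$, and that $\Pr[V>NT]\le\eta$. Finally $e^{-T}\le\eta$, so Lemma~\ref{lem:parseval} gives $\kappa_j\le10\eta$.
\end{proof}

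\section{Nearly Matching Protocols via Shuffling}\label{sec:upper}

In this section we prove Theorem~\ref{th:upper}. Both protocols use an encoding of $\Z_q$ with the property that two shuffled encodings reveal almost nothing beyond their sum, pointwise.

\begin{lemma}\label{lem:encoding}
Let $q\ge2$ and $0<\gamma,\eta\le1/2$. There are distributions $(\cE_a)_{a\in\Z_q}$ on multisets over $\Z_q$, each of expected size $O(\log(q/(\gamma\eta)))$, such that:
\begin{enumerate}
\item[(a)] the elements of a sample from $\cE_a$ sum to $a$ with probability at least $1-\gamma$;
\item[(b)] $\cE_a*\cE_b\le e^\eta\,\cE_{a'}*\cE_{b'}$ pointwise whenever $a+b=a'+b'$.
\end{enumerate}
\end{lemma}

\subsection{The Protocols}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We use Lemma~\ref{lem:encoding} with $q=4n$, $\gamma=1/n^2$ and $\eta=\eps/(4n)$, so encodings have expected size $O(\log n)$. The analyzer adds all messages modulo $q$ and takes the representative in $(-3n/2,5n/2]$. Its final answer is clipped to $[0,n]$. Let $\mathrm{DLap}$ be the distribution on $\Z$ with mass proportional to $e^{-\eps|z|/2}$.

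\paragraph{Part (a).}
The distribution $\mathrm{DLap}$ is that of a difference of two independent geometric variables. It is therefore the distribution of a sum $Z=Z_1+\dots+Z_n$ of i.i.d.\ differences of negative binomial variables, a fact also used in \cite{BBGN20}. User $i$, with input $b_i$, sends a sample from $\cE_{b_i+Z_i}$.

Applying Lemma~\ref{lem:encoding}(b) $n-1$ times shows that $\cE_{a_1}*\dots*\cE_{a_n}$ is within a factor $e^{\pm\eps/4}$ of $\cE_{a_1+\dots+a_n}*\cE_0^{n-1}$. So the output distribution is within $e^{\pm\eps/4}$ of a post-processing of $\sum_ib_i+Z$, which is $(\eps/2)$-DP. The protocol is thus $\eps$-DP. If all encodings have the correct sum, the error is at most $|Z|$. Hence the expected error is at most $\E|Z|+n^2\gamma=O(1/\eps)$.

\paragraph{Part (b).}
Let $\beta=c'm/\ln n\le1/2$ and $h=C'/\eps^2$, for a small constant $c'$ and a large constant $C'$. Let $\Lambda$ be the mixture of $\cE_z$ over $z\sim\mathrm{DLap}$. A user with input $b$ sends a sample from $\cE_b$ with probability $\beta$. Independently, the user sends $\mathrm{Poi}(h/n)$ dummy samples from $\Lambda$. The analyzer divides the sum by $\beta$ before clipping. Each user sends $O((\beta+h/n)\log n)$ messages in expectation, which is at most $m$ for small $c'$ and large $n$.

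By post-processing, it suffices to prove privacy for one user's encoding together with all the dummies. Their distribution is
\[
O_b=\sum_{r\ge0}\frac{e^{-h}h^r}{r!}\Big((1-\beta)\Lambda^r+\beta\,\cE_b*\Lambda^r\Big).
\]
Lemma~\ref{lem:encoding}(b) and a shift of $z$ by one give $\cE_b*\Lambda\le e^{\eta+\eps/2}\,\cE_{1-b}*\Lambda$. This handles every term of $O_b$ except $\beta e^{-h}\cE_b$. For that term, note that $\cE_b\le O(1/\eps)\,\Lambda$ and $O_{1-b}\ge\frac12he^{-h}\Lambda$. So $\beta e^{-h}\cE_b\le\frac\eps4O_{1-b}$ if $C'$ is large. In total, $O_b\le(e^{3\eps/4}+\eps/4)\,O_{1-b}\le e^\eps O_{1-b}$.

Sampling contributes $O(\sqrt{n/\beta})$ to the expected error, the dummies contribute $O(\sqrt h/(\eps\beta))$, and incorrect encodings contribute $O(1)$. For $\eps\ge n^{-1/5}$, the first term dominates.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:encoding}}

\begin{proof}
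Let $\lambda=C''\ln(q/(\gamma\eta))$ for a large constant $C''$. For $\mu:\Z_q\to\C$, define $\Pi_\mu(S)=\prod_v\mu(v)^{S(v)}/S(v)!$ on multisets. Then $\Pi_\mu*\Pi_{\mu'}=\Pi_{\mu+\mu'}$ and $|\Pi_\mu|=\Pi_{|\mu|}$. For $\theta\in\Z_q$, let
\[
\chi_\theta(v)=\frac\lambda q\,e^{2\pi\ii\theta v/q},\qquad\mu_\theta(v)=\frac\lambda q\cdot\frac{3+\cos(2\pi\theta v/q)}4,\qquad Q_\theta=e^{-\lambda}\Pi_{\chi_\theta}.
\]
Let $\nu_\theta$ be the Poisson process with intensity $\mu_\theta$. Thus $\nu_0=Q_0$, and $\nu_\theta=e^{-3\lambda/4}\Pi_{\mu_\theta}$ for $\theta\ne0$. The noise distribution is $\nu=\frac1q\sum_\theta\nu_\theta$.

To sample from $\cE_a$, draw from $\nu$ with probability $\gamma$. Otherwise, draw from $\nu_0$ conditioned on the sum being $a$. Property (a) is immediate. Under $\nu_0$, the sum is uniform given any positive size. So the conditioning event has probability $(1\pm qe^{-\lambda})/q$, and the expected size under $\cE_a$ is $O(\lambda)$.

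By Fourier inversion, $\cE_a$ is within a factor $1\pm2qe^{-\lambda}$ of
\[
\tilde\cE_a=(1-\gamma)\sum_\theta e^{-2\pi\ii\theta a/q}Q_\theta+\gamma\nu .
\]
In the expansion of $\tilde\cE_a*\tilde\cE_b$, collect the terms
\[
G_{a+b}=(1-\gamma)^2\sum_\theta e^{-2\pi\ii\theta(a+b)/q}\,Q_\theta*Q_\theta+2\gamma(1-\gamma)\,\nu_0*\nu+\gamma^2\,\nu*\nu .
\]
The sum over $\theta$ equals $q\,\nu_0*\nu_0$ on multisets with sum $a+b$, and vanishes elsewhere. Hence $G_{a+b}\ge\gamma^2\,\nu*\nu$.

To bound the remaining terms, observe that for real $\phi$ and $s\ge1/2$,
\[
|e^{\ii\phi}+s|=\sqrt{(1+s)^2-2s(1-\cos\phi)}\le1+s-\frac{s(1-\cos\phi)}{1+s}\le s+\frac{3+\cos\phi}4 .
\]
It follows that $|\chi_\theta+\chi_{\theta'}|\le\mu_{\theta-\theta'}+\mu_0$ and $|\chi_\theta+\mu_{\theta'}|\le\mu_\theta+\mu_{\theta'}$. Therefore
\[
|Q_\theta*Q_{\theta'}|\le e^{-\lambda/4}\,\nu_{\theta-\theta'}*\nu_0\quad(\theta\ne\theta'),\qquad
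|Q_\theta*\nu|\le e^{-\lambda/4}\,\nu_\theta*\nu\quad(\theta\ne0).
\]
Since $\nu_\theta\le q\nu$ for all $\theta$, we obtain
\[
|\tilde\cE_a*\tilde\cE_b-G_{a+b}|\le(q^4+2q^2)\,e^{-\lambda/4}\,\nu*\nu\le2q^4\gamma^{-2}e^{-\lambda/4}\,G_{a+b}.
\]
For large $C''$, this places $\cE_a*\cE_b$ within a factor $e^{\pm\eta/2}$ of $G_{a+b}$, which proves (b).
\end{proof}

\section{Conclusion and Open Questions}\label{sec:conc}

We showed that long messages cannot make pure-$\shuffledDP$ summation as cheap as approximate-$\shuffledDP$ summation. For $\eps=n^{-a}$ with constant $0<a\le1/2$, the expected number of messages needed for central accuracy lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. Several questions remain.
\begin{itemize}
\item For a fixed $\eps$, such as $\eps=1$, does error $o(\sqrt n)$ require a number of messages that grows with $n$?
\item Can the factor $\log\log(1/\eps)$ in Theorem~\ref{th:exp} be removed? It comes from the choices of $L$ and $A$, which are dictated by the analytic continuation in Lemma~\ref{lem:mgf}.
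\item What is the right exponent of $1/\eps$ in Theorem~\ref{th:worst}? We do not know whether it must tend to zero as $m$ grows.
\item Do the bounds hold when users have different randomizers? Lemma~\ref{lem:mgf} varies the number of users, and so relies on their being interchangeable.
\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lem:analytic}}\label{app:analytic}

\begin{proof}
Let $r=3\rho/\delta$, and define $g(\zeta)=f\big(u_0+\delta(\zeta+\zeta^{-1})/2\big)$ on the annulus $1\le|\zeta|\le r^2$. There, the argument of $f$ is within $\delta r^2=9\rho^2/\delta$ of $u_0$, so $g$ is analytic and $|g|\le B$. The unit circle is mapped onto $[u_0-\delta,u_0+\delta]$, so $|g|\le\eta$ on it. By the three-circles theorem, $|g(\zeta)|\le\eta^{1-s}B^s$ when $|\zeta|=r^{2s}$ and $0\le s\le1$. As $\eta\le B$, this is at most $\sqrt{\eta B}$ for $1\le|\zeta|\le r$. Every $u$ with $|u-u_0|\le\rho$ has a preimage $\zeta$ with $|\zeta|\ge1$, and this preimage satisfies $|\zeta|\le2\rho/\delta+1\le r$.
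\end{proof}

\end{document}
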